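\documentclass[a4paper, reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\ord}{ord}

\title{How close is an ill-conditioned polynomial problem to an ill-posed one?}
\author{Claude}
\date{Autonomous unpublished manuscript}

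\begin{document}

\begin{abstract}
Condition number theorems state that an ill-conditioned input lies close to an ill-posed one. They are usually proved one problem at a time. We prove one for every system of polynomial equations $F(x,y,z)=0$ with input $x\in\CC^m$, output $y$, and latent variables $z$, where errors in $y$ are measured in the componentwise relative sense. The solution need not be unique. The complex inputs near which the condition number of $y$ is unbounded form a (possibly empty) hypersurface $\Sigma$, and the condition number of every regular solution is at most $4\sqrt2\,\delta/\dist(x,\Sigma)$. Here, $\delta$ is an algebraic degree that is at most singly exponential in the number of unknowns, whatever the coefficients are. For real solutions of real systems and for locally unique outputs, the factor $4\sqrt2$ can be replaced by $4$, which is optimal. As applications, we obtain an error bound for perturbations of finite size and a smoothed analysis of the worst regular solution of any such system.
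\end{abstract}

\maketitle

\section{Introduction}

A numerical problem with input $x$ and output $y$ is commonly specified by equations that relate the two. Its \emph{condition number} $\kappa$ is the factor by which an infinitesimal error in $x$ can be amplified in $y$ \cite{Ric66}, and the inputs at which this factor blows up are called \emph{ill-posed}. A guiding principle of numerical analysis is that ill-conditioning is caused by a nearby ill-posed input. That is, if $\Sigma$ is the set of ill-posed inputs, one expects that
\begin{equation}\label{eq:principle}
\kappa\le \frac{C}{\dist(x,\Sigma)}
\end{equation}
with a constant $C$ that depends only on the size of the problem. Results of this kind are known as \emph{condition number theorems} \cite{BC13}. Besides explaining ill-conditioning, they supply the hypothesis on which the general probabilistic analyses of \cite{Dem88,BCL08} depend.

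The principle has been confirmed for a list of problems that includes matrix inversion, in both the normwise and the componentwise sense \cite{BC13,Rum99}, and eigenvalues \cite{Wil72}. Demmel \cite{Dem87} derived such results from differential inequalities for $\kappa$, which have to be verified for each problem separately. There are versions for dense, sparse, and underdetermined polynomial systems whose input is the full list of coefficients \cite{SS93,MR04,Deg01}. The radius theorem of \cite{DLR03} applies to general equations, but it perturbs them by arbitrary linear maps, so that the ill-posed problem it produces need not be an instance of the original one. In general, the relation between condition and the distance to ill-posedness has remained unclear \cite[Appendix]{BS12}.

The theory of condition has recently been extended in two directions. Dewaele and Vannieuwenhoven \cite{DV24} assigned a condition number to systems with infinitely many solutions. Dewaele \cite{Dew25} did so for the problem of solving $F(x,y,z)=0$ for $y$ alone, where the \emph{latent} variables $z$ are of no interest. These numbers indicate which equations and variables are sensitive, but leave open why they are. It is not even evident that \eqref{eq:principle} has any content in this setting: the solutions for a single input can form a noncompact manifold, and if $\kappa$ were unbounded on each of these, every input would be ill-posed.

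Two examples show that $\Sigma$ cannot be read off from the rank of the Jacobian. If errors in each coordinate of $y$ are measured relatively, the condition number of
\begin{equation}\label{eq:example}
y_1+y_2=x
\end{equation}
is $1/\norm{y}\le\sqrt2/|x|$. The input $x=0$ is ill-posed, although the Jacobian has full rank everywhere. Conversely, the two solutions of $(y-1)^2=x^3$ meet in a singular point at $x=0$, but their condition numbers stay bounded there.

\subsection{Contributions}

We prove \eqref{eq:principle} for all problems of the following type. Write $\cY:=(\CC\setminus\{0\})^n$, and let $\dot y/y$ be the entrywise quotient.

\begin{definition}\label{def:problem}
A \emph{polynomial problem} is a finite system $F(x,y,z)=0$ of complex polynomial equations in an input $x\in\CC^m$, an output $y\in\cY$, and latent variables $z\in\CC^l$, where $l\ge0$. A solution $p=(x,y,z)$ is \emph{regular} if, near $p$,
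\begin{itemize}
\item the solutions form a complex manifold with tangent spaces $\ker DF$,
\item the projection of this manifold to the $x$-coordinates is a submersion, and its projection to the $(x,y)$-coordinates has constant rank.
\end{itemize}
If the latter rank is $m+k$, we say that $y$ has $k$ \emph{degrees of freedom} at $p$.
\end{definition}

Thus, a regular solution is one around which the solution set is that of a constant-rank elimination problem in the sense of \cite{Dew25}. Nothing is assumed about the other solutions, the number of equations, or the way in which $x$ enters them.

\begin{definition}\label{def:cond}
At a regular solution $p=(x,y,z)$, the \emph{condition number of $y$ in the direction} $v\in\CC^m$ is
$$
\kappa(p;v):=\min\bigl\{\norm{\dot y/y}\;\big|\; DF(p)[v,\dot y,\dot z]=0\text{ for some }\dot z\bigr\},
$$
and the \emph{condition number of $y$} is $\kappa_{x\mapsto y}(p):=\max_{\norm v=1}\kappa(p;v)$. An input $x^*\in\CC^m$ is \emph{ill-posed} if there are regular solutions $p_j=(x_j,y_j,z_j)$ with $x_j\to x^*$ and $\kappa_{x\mapsto y}(p_j)\to\infty$. The set of ill-posed inputs is denoted by $\Sigma$.
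\end{definition}

By \cite[Proposition 12]{Dew25}, $\kappa_{x\mapsto y}$ is Dewaele's condition number for the Riemannian metric $\norm{\dot y/y}$ on $\cY$. This metric measures errors as floating-point arithmetic does. Since $\norm{\dot y}/\norm y\le\norm{\dot y/y}$, our upper bounds also apply to normwise relative errors, with the same set $\Sigma$. Note that any closed set for which \eqref{eq:principle} holds must contain $\Sigma$.

The constant in our theorem is the \emph{critical degree} $\delta$ of the problem, which is introduced in Definition \ref{def:degree}. If $y$ is a scalar algebraic function of $x$, it is the degree in $x$ of the irreducible polynomial relating $x$ and $y$. In general, it is obtained by counting the solutions of a system of Lagrange equations.

\begin{theorem}\label{thm:main}
Let $F(x,y,z)=0$ be a polynomial problem with critical degree $\delta$.
\begin{enumerate}
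\item The set $\Sigma$ is empty or an algebraic hypersurface in $\CC^m$.
\item At every regular solution $p=(x,y,z)$ with $x\notin\Sigma$,
\begin{equation}\label{eq:main}
\kappa_{x\mapsto y}(p)\le\frac{4\sqrt2\,\delta}{\dist(x,\Sigma)}.
\end{equation}
\item The factor $4\sqrt2$ can be replaced by $4$ if $F$ and $p$ are real, or if $y$ has no degrees of freedom at $p$. In both cases, the factor $4$ is optimal.
\item If the equations have total degree at most $d\ge1$ and there are $N=n+l$ unknowns, then $\delta\le\sqrt n\,(2d)^N$ and $\deg\Sigma\le(2d)^{2N+1}$.
\end{enumerate}
\end{theorem}

The bound \eqref{eq:main} is uniform over the regular solutions for $x$, and its constant does not involve the size of the coefficients. It may be applied to any subset of the equations and any subset of the variables. Hence, whenever the analysis of \cite{DV24,Dew25} finds that a part of a polynomial problem is ill-conditioned compared with its critical degree, there is a nearby complex input at which \emph{that same part} is ill-posed.

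For a specific problem, specialised arguments may give a much smaller constant than item (4). In this generality, however, exponential growth in $N$ is unavoidable. Section \ref{sec:sharp} also shows that one cannot restrict $\Sigma$ to real inputs, define $\Sigma$ by normwise errors, or allow curved input spaces.

Several earlier results are close to parts of Theorem \ref{thm:main}. If a holomorphic function $y$ on the unit disc has no zeros and takes no value more than $\delta$ times, then $|y'(0)/y(0)|\le4\delta$ \cite[Chapter 5]{Hay94}. For $\delta=1$, this is Koebe's theorem, which Smale \cite{Sma81} applied to rootfinding. It yields \eqref{eq:main} for problems with finitely many solutions, provided that $\Sigma$ is enlarged by all branch points. Estimates of the form $\norm{\nabla y}\le C|y|/\dist(x,Z)$ for semialgebraic functions, with an auxiliary set $Z$ and an unspecified $C$, occur in the theory of Lipschitz stratifications \cite{NV16}. Item (1) is akin to the Sard theorems for generalised critical values \cite{KOS00,JK05} and to the theorem of Matsubara-Heo \cite{Mat25} that Euler discriminants are hypersurfaces. The main novelty is the inequality \eqref{eq:main}, which has the smallest possible exceptional set and an explicit constant, and which covers solution sets of any dimension.

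\subsection{Outline}

In Section \ref{sec:geometry}, we bound the condition number by the roots of a single polynomial and identify $\Sigma$ with the poles of its coefficients. Section \ref{sec:distance} estimates these roots, which proves \eqref{eq:main}. Section \ref{sec:constants} contains the degree bounds and the examples that establish optimality. In Section \ref{sec:applications}, the theorem is applied to locating sensitive variables, to perturbations of finite size, and to smoothed analysis. Section \ref{sec:conclusion} concludes the paper.

\subsection{Notation}

The norm $\norm\cdot$ and the distance $\dist$ are Euclidean, with $\dist(x,\emptyset)=\infty$ and $1/\infty=0$. The pairing $u\cdot w:=\sum_iu_iw_i$ is bilinear, $e_j$ is the $j$th standard basis vector, and $y_I$ consists of the coordinates of $y$ indexed by $I$. Tangent vectors to $\CC^m\times\cY$ are written in the \emph{relative coordinates} $(v,w)=(\dot x,\dot y/y)$. The distance on $\cY$ induced by $\norm{\dot y/y}$ is $d_\cY$. The group $\cY$ acts on $\CC^m\times\cY$ by rescaling the coordinates of $y$. Dimensions are complex unless stated otherwise. A property holds at a \emph{general} point if it holds on a dense Zariski open set.

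\section{Geometric characterisation of the ill-posed inputs}
\label{sec:geometry}

In this section, we replace the infinitely many outputs for a given input by finitely many. These are the critical points of $\sum_iu_i\log y_i$ on the set of outputs, where $u\in\CC^n$ is a parameter. Such critical points are familiar from maximum likelihood estimation \cite{Huh13}, and their dependence on the input is also the subject of \cite{Mat25}. They are relevant to us because the gradients of the critical values determine the condition number.

\subsection{Elimination of latent variables and scaling symmetries}

Let $L\subseteq\CC^m\times\CC^n$ be a linear space that projects onto $\CC^m$, and put $\cK:=\{w\mid(0,w)\in L\}$. If $u\cdot\cK=0$, there is a unique $\xi\in\CC^m$ such that
\begin{equation}\label{eq:conormal}
\xi\cdot v=u\cdot w\quad\text{for all }(v,w)\in L.
\end{equation}
We call $(u,\xi)$ a \emph{conormal pair} of $L$. For every $v$, we have
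\begin{equation}\label{eq:dual}
\min\{\norm w\mid(v,w)\in L\}=\max\{|\xi\cdot v|\mid(u,\xi)\text{ is conormal},\ \norm u\le1\}.
\end{equation}
Indeed, one inequality is Cauchy--Schwarz. The minimiser $w$ is orthogonal to $\cK$ in the Hermitian inner product, so that, if $w\ne0$, equality is attained by $u=\overline w/\norm w$.

We use this in two situations. First, the set $\cP$ of regular solutions is smooth and Zariski open in the set of all solutions, so that it is a finite disjoint union of irreducible components. At $p\in\cP$, we take $L$ to be the projection of $\ker DF(p)$, in relative coordinates. Then \eqref{eq:dual} equals $\kappa(p;v)$. Second, we define a \emph{family} to be an irreducible closed subvariety $\cW\subseteq\CC^m\times\cY$ whose projection to $\CC^m$ is dense. Let $\cW^\circ$ be the dense open set of smooth points where this projection is a submersion. At a point of $\cW^\circ$, we take $L$ to be the tangent space.

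For a component $\cQ$ of $\cP$, let $\Gamma(\cQ)$ be the Euclidean closure of the set of triples $(x,u,\xi)$ such that $(u,\xi)$ is conormal at a point of $\cQ$ with input $x$. Define $\Gamma(\cW)$ likewise from $\cW^\circ$. The conormal pairs form vector bundles, so these closures do not change if only general points are used. By \eqref{eq:dual}, an input $x^*$ is ill-posed if and only if, for some $\cQ$, the set $\Gamma(\cQ)$ contains a sequence $(x_j,u_j,\xi_j)$ with
\begin{equation}\label{eq:blowup}
x_j\to x^*,\qquad \sup_j\norm{u_j}<\infty,\qquad\norm{\xi_j}\to\infty.
\end{equation}

Fix a component $\cQ$. The closure $\cV$ of its projection to $\CC^m\times\cY$ is a family. Let $G$ be the identity component of the stabiliser $\{g\in\cY\mid g\cV=\cV\}$, with Lie algebra $\mathfrak g\subseteq\CC^n$. Choose an index set $I$ such that the projection $\mathfrak g\to\CC^I$ is bijective. For $c\in(\CC\setminus\{0\})^I$, let $\cW$ be an irreducible component of $\cV\cap\{y_I=c\}$, regarded as a variety in the coordinates other than $y_I$. We call $\cW$ the \emph{reduced family} of $\cQ$.

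\begin{lemma}\label{lem:reduction}
The variety $\cW$ is a family of dimension $\dim\cV-|I|$ with a finite stabiliser. Up to rescaling the coordinates, it depends neither on $c$ nor on the chosen component. If $u'$ is obtained from $u$ by deleting $u_I$, then $(x,u,\xi)\mapsto(x,u',\xi)$ is a bijection $\Gamma(\cQ)\to\Gamma(\cW)$, and $\norm{u'}\le\norm u\le C\norm{u'}$ on $\Gamma(\cQ)$ for some constant $C$.
\end{lemma}

\begin{proof}
The homomorphism $g\mapsto g_I$ maps $G$ onto $(\CC\setminus\{0\})^I$ with a finite kernel $H$. Hence, the action $G\times\{y_I=c\}\to\CC^m\times\cY$ is an unramified Galois covering with group $H$. The preimage of $\cV$ is $G\times(\cV\cap\{y_I=c\})$. Its irreducible components map onto $\cV$ and are permuted transitively by $H$. It follows that $G\cW=\cV$, that $\cW$ is a family of the stated dimension, and that all choices of $\cW$ are translates of each other under $G$. A connected group that stabilises $\cW$ and fixes $y_I$ also stabilises $\cV$. It is therefore contained in $H$ and trivial.

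At a general point of $\cQ$, the tangent space projects onto that of $\cV$, so that $\Gamma(\cQ)=\Gamma(\cV)$. For a general $q\in\cW$ and any $g\in G$, the tangent space to $\cV$ at $gq$ is, in relative coordinates, the direct sum of $\{0\}\times\mathfrak g$ and the tangent space to $\cW$ at $q$. Thus, $(u,\xi)$ is conormal to $\cV$ at $gq$ if and only if $u\cdot\mathfrak g=0$ and $(u',\xi)$ is conormal to $\cW$ at $q$. By the choice of $I$, the map $u\mapsto u'$ is a linear isomorphism from the annihilator of $\mathfrak g$ onto $\CC^{n-|I|}$. Taking closures completes the proof.
\end{proof}

\subsection{The characteristic polynomial}
\label{sec:charpoly}

Let $\cW$ be a family with a finite stabiliser. For simplicity, we again write $n$ for its number of output coordinates. Define
$$
\Lambda:=\{(x,y,u)\mid(x,y)\in\cW^\circ,\ u\cdot\cK=0\}
\qquad\text{and}\qquad\gamma(x,y,u):=(x,u),
$$
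where $\cK$ is taken at $(x,y)$. Since $\dim\cK=\dim\cW-m$, the vector bundle $\Lambda$ is a smooth irreducible variety of dimension $m+n$. The vector $\xi$ is a regular function on $\Lambda$, and \eqref{eq:conormal} gives the following identity of one-forms on $\Lambda$:
\begin{equation}\label{eq:forms}
\sum_{j=1}^m\xi_j\,dx_j=\sum_{i=1}^nu_i\,\frac{dy_i}{y_i}.
\end{equation}

The next lemma is the analogue for tori of a result of Weissauer on abelian varieties \cite{Wei11}.

\begin{lemma}\label{lem:dominant}
The image of $\gamma\colon\Lambda\to\CC^m\times\CC^n$ is dense.
\end{lemma}

\begin{proof}
Suppose that the closure $B$ of the image has codimension $e\ge1$. A general point $(x,u)$ of $B$ is a smooth point at which $B\to\CC^m$ is a submersion, and it is a regular value of $\gamma\colon\Lambda\to B$. Therefore, the space $U$ of all $\dot u$ such that $(0,\dot u)$ is tangent to $B$ at $(x,u)$ has dimension $n-e$. Moreover, the fibre $\gamma^{-1}(x,u)$ is an $e$-dimensional manifold, which we regard as a subset of $\cY$.

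Differentiating \eqref{eq:forms} gives $\sum_jd\xi_j\wedge dx_j=\sum_idu_i\wedge dy_i/y_i$. At a point of the fibre, we evaluate this on a tangent vector $w$ to the fibre and a lift of $(0,\dot u)$, where $\dot u\in U$. The forms $dx_j$ vanish on both vectors, so that $\dot u\cdot w=0$. By comparing dimensions, we see that every tangent space of the fibre equals the annihilator $U^\circ$ of $U$. Hence, near each of its points $y$, the fibre is a piece of $y\exp(U^\circ)$.

By the identity theorem, $\cW$ contains $\{x\}\times y\exp(U^\circ)$. Thus, it contains the orbit of $(x,y)$ under the Zariski closure of $\exp(U^\circ)$, which is a subtorus of positive dimension. We have shown that a general point of $\cW$ lies in one of the closed sets $\{q\mid Tq\subseteq\cW\}$, where $T$ ranges over the countably many nontrivial subtori of $\cY$. An irreducible complex variety is not a countable union of proper closed subvarieties. Therefore, some $T$ stabilises $\cW$, which is a contradiction.
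\end{proof}

Since $\dim\Lambda=m+n$, the map $\gamma$ is a finite unramified covering over some dense Zariski open set $O\subseteq\CC^m\times\CC^n$. For $(x,u)\in O$ and $v\in\CC^m$, we define the \emph{characteristic polynomial}
$$
\Pi(\tau;x,u,v):=\prod_{q\in\gamma^{-1}(x,u)}\bigl(\tau-\xi(q)\cdot v\bigr).
$$
It is a polynomial in $\tau$ and $v$ whose coefficients are rational functions of $(x,u)$.

For \eqref{eq:example}, the fibre of $\gamma$ consists of the point $y=xu/(u_1+u_2)$, and $\xi=(u_1+u_2)/x$. The point $y$ leaves $\cY$ for some values of $u$, but the only pole of $\xi$ is the ill-posed input. This is a general phenomenon.

\begin{proposition}\label{prop:charpoly}
The function $\Pi$ is a polynomial in $(\tau,u,v)$ whose coefficients are rational functions of $x$ alone. Let $Z\subseteq\CC^m$ be the zero set of their least common denominator.
\begin{enumerate}
\item If $(x,u,\xi)\in\Gamma(\cW)$ and $x\notin Z$, then $\xi\cdot v$ is a root of $\Pi(\,\cdot\,;x,u,v)$ for all $v$.
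\item A point $x^*$ lies in $Z$ if and only if $\Gamma(\cW)$ contains a sequence satisfying \eqref{eq:blowup}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $s(x,u)$ be an irreducible polynomial that involves $u$, say through $u_1$. We show that it does not occur in any denominator. Near a general point of $\{s=0\}$, the functions $(x,s,u_2,\dots,u_n)$ are local coordinates and $O$ contains all points with $s\ne0$. By Puiseux's theorem with parameters, after a substitution $s=\sigma^b$, all sheets of $\gamma$ are single-valued and the $y_i$ are meromorphic on them. Near a general point of $\{\sigma=0\}$, we may thus write $y_i=\sigma^{\nu_i}\eta_i$ on each sheet, with $\nu_i\in\mathbb Z$ and $\eta_i$ holomorphic and without zeros. Evaluating \eqref{eq:forms} on the coordinate vector field $\partial/\partial x_j$, which keeps $\sigma$ constant, gives
$$
\xi_j=\sum_{i=1}^n\frac{u_i}{\eta_i}\frac{\partial\eta_i}{\partial x_j}.
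$$
This is bounded. Hence, the coefficients of $\Pi$ have no pole along $\{s=0\}$, which proves the first assertion.

Item (1) holds by definition for triples that come from $\gamma^{-1}(O)$. These are dense in $\Gamma(\cW)$, so that it holds in general by continuity.

Since $\Pi$ is monic in $\tau$, item (1) excludes \eqref{eq:blowup} when $x^*\notin Z$. Conversely, suppose that no sequence satisfies \eqref{eq:blowup}. Then $\xi$ is bounded on the points of $\Lambda$ with $x$ near $x^*$ and $\norm u\le1$. Consequently, $\Pi$ is uniformly bounded for $x\notin Z$ near $x^*$ and $|\tau|,\norm u,\norm v\le1$. By Cauchy's estimates, so are its coefficients. A rational function that is bounded near $x^*$ is regular there, so that $x^*\notin Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
By \eqref{eq:blowup}, Lemma \ref{lem:reduction}, and Proposition \ref{prop:charpoly}, $\Sigma$ is the union of the sets $Z$ of the finitely many reduced families. Each of these is the zero set of a nonzero polynomial.
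\end{proof}

\subsection{The critical degree}
\label{sec:curve}

Put $\phi_0:=\xi\cdot v$ and $\phi_i:=y_i$ for $i=1,\dots,n$. For $i=0,\dots,n$, consider the map
\begin{equation}\label{eq:count}
\begin{aligned}
\Lambda\times\CC^m\times\CC&\to\CC^m\times\CC^m\times\CC^n\times\CC\\
((x,y,u),v,t)&\mapsto(x-tv,\,v,\,u,\,\phi_i).
\end{aligned}
\end{equation}
Its domain and codomain are irreducible of the same dimension. Hence, a general fibre has a fixed finite number $\delta_i\ge0$ of points, and it avoids any prescribed proper closed subvariety. For $i\ge1$, the number $\delta_i$ counts how often a critical point takes a general value of $y_i$ when $u$ is general and the input runs through a general line.

\begin{definition}\label{def:degree}
The \emph{critical degree} of $\cW$ is $\delta(\cW):=\norm{(\delta_1,\dots,\delta_n)}$. The critical degree $\delta$ of a polynomial problem is the largest critical degree of the reduced families of the components of $\cP$, for any fixed choice of the index sets $I$. If $\cP$ is empty, then $\delta:=0$.
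\end{definition}

For general $(x,v,u)$, the pairs $(t,q)\in\CC\times\gamma^{-1}(O)$ with $\gamma(q)=(x+tv,u)$ form an unramified covering of the complement of a finite set in $\CC$, and this complement contains $0$. We call its smooth compactification the \emph{critical curve} of $(x,v,u)$. On this curve, $\phi_i$ is a meromorphic function of degree at most $\delta_i$, where constant functions have degree zero. By \eqref{eq:forms},
\begin{equation}\label{eq:oncurve}
\xi\cdot v=\sum_{i=1}^n\frac{u_i}{y_i}\frac{dy_i}{dt}.
\end{equation}

\section{The distance to the ill-posed inputs}
\label{sec:distance}

It remains to bound \eqref{eq:oncurve} at the centre of a disc that avoids $\Sigma$. The classical distortion theorems do not apply. The critical curve may branch over the disc, at places that depend on $u$, and the individual terms of \eqref{eq:oncurve} may have poles there. We only know that their sum has none. We first show that this suffices for real $u$, and then pass to complex $u$.

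\subsection{A Koebe inequality for multivalued functions}

We use Bol's isoperimetric inequality \cite{Bol41,Ban80}: if a smooth conformal metric on a closed disc has Gaussian curvature at most $a^2$, then its area $A$ and boundary length $L$ satisfy $L^2\ge4\pi A-a^2A^2$. The idea of bounding a derivative by a spherical area goes back to Dufresnoy \cite{Duf41}, and the passage from Bol's inequality to \eqref{eq:bandle} below is a standard one \cite{Ban80}. We apply it to a sum of spherical metrics, one for each sheet.

\begin{lemma}\label{lem:koebe}
Let $t$ be a nonconstant meromorphic function on a compact connected Riemann surface $C$. Let $y_1,\dots,y_n$ be nonzero meromorphic functions on $C$ of degrees at most $\delta_1,\dots,\delta_n$, and let $u\in\RR^n$. Suppose that
$$
\phi:=\sum_{i=1}^n\frac{u_i}{y_i}\frac{dy_i}{dt}
$$
has no poles on $\{|t|<\rho\}$. Then $|\phi(q_0)|\le4\rho^{-1}\sum_i|u_i|\delta_i$ whenever $t(q_0)=0$.
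\end{lemma}

\begin{proof}
Put $Q:=\sum_i|u_i|\delta_i$. If $Q=0$, then $\phi=0$. Assume that $Q>0$, and put $a:=1/(2Q)$.

In a local coordinate $\zeta$ centred at $q\in C$, the function $h:=\sum_iu_i\log|y_i|$ is the sum of a harmonic function and $\nu_q\log|\zeta|$, where $\nu_q:=\sum_iu_i\ord_q y_i$ is the residue of $\phi\,dt$. In particular, $h$ extends harmonically to $\{|t|<\rho\}$. We subtract a constant so that $h(q_0)=0$. Since $\sum_q\nu_q=0$ and $\sum_q|\nu_q|\le2Q$, the positive residues add up to at most $Q$. For every regular value $s$, Green's formula on $\{h\le s\}$ therefore gives $\int_{\{h=s\}}|\nabla h|\le2\pi Q$ in any conformal metric on $C$.

On the disc $D_\rho$ of radius $\rho$ around $0$, define the continuous function
$$
g(t'):=\sum_{t(q)=t'}|\phi(q)|^2\sech^2(ah(q)),
$$
where the points $q$ are counted with multiplicity. Then $|\phi(q_0)|^2\le g(0)$. Wherever $t$ is a local coordinate, we have $|\nabla h|=|\phi|$. By the conformal invariance of the Dirichlet integral and the coarea formula,
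\begin{equation}\label{eq:area}
\int_{D_\rho}g\le\int_C\sech^2(ah)\,|\nabla h|^2\le2\pi Q\int_\RR\sech^2(as)\,ds=8\pi Q^2.
\end{equation}

Next, we bound the curvature of $g\,|dt|^2$. Away from the finitely many branch values of $t$, let $h_j$ and $\phi_j$ be the local branches of $h$ and $\phi$. Since $\Delta\log\cosh(ah_j)=a^2|\phi_j|^2\sech^2(ah_j)$, each term of $V:=\sum_j\log\cosh(ah_j)$ is subharmonic and $\Delta V=a^2g$. For $\epsilon>0$, we have
$$
(g+\epsilon)e^{2V}=\epsilon\prod_i\cosh^2(ah_i)+\sum_j|\phi_j|^2\prod_{i\ne j}\cosh^2(ah_i).
$$
Each nonzero summand on the right has a subharmonic logarithm, and this property is preserved by sums. Hence,
\begin{equation}\label{eq:curvature}
\Delta\log(g+\epsilon)\ge-2a^2g.
\end{equation}
This also holds across the branch values in the sense of distributions. Indeed, adding a local logarithmic potential of $2a^2g$ to $\log(g+\epsilon)$ gives a continuous function that is subharmonic outside a finite set, and therefore subharmonic.

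Fix $\rho'<\rho$, and define $\log\tilde g$ by mollifying $\log(g+\epsilon)$. As the mollifier shrinks, $\tilde g$ tends to $g+\epsilon$ and the mollification of $g$ tends to $g$, uniformly on $\overline{D_{\rho'}}$. Thus, \eqref{eq:curvature} eventually gives $\Delta\log\tilde g\ge-2a^2\tilde g$. That is, the smooth metric $\tilde g\,|dt|^2$ has curvature at most $a^2$.

For $s\le\rho'$, let $A(s)$ and $L(s)$ be the area and boundary length of $D_s$ in this metric. By \eqref{eq:area} and the choice of $a$, the number $a^2A(\rho')/(4\pi)$ is at most $\frac12+o(1)$ as first the mollifier and then $\epsilon$ shrink. In particular, we may assume that it is less than $1$. The Cauchy--Schwarz inequality and Bol's inequality give
$$
2\pi sA'(s)\ge L(s)^2\ge4\pi A(s)-a^2A(s)^2.
$$
Equivalently, $s^{-2}A(s)/(1-a^2A(s)/(4\pi))$ is nondecreasing. Its limit as $s\to0$ is $\pi\tilde g(0)$, so that
\begin{equation}\label{eq:bandle}
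\pi(\rho')^2\,\tilde g(0)\le\frac{A(\rho')}{1-a^2A(\rho')/(4\pi)}.
\end{equation}
We now remove the mollifier and let $\epsilon\to0$ and $\rho'\to\rho$. By \eqref{eq:area}, this gives $\pi\rho^2g(0)\le16\pi Q^2$, as required.
\end{proof}

\subsection{Proof of the main inequality}

We prove a stronger statement, in which the distance is measured along a complex line. Define
$$
\rho(x,v):=\inf\{|t|\mid t\in\CC,\ x+tv\in\Sigma\}.
$$
Since $\Sigma$ is closed, $\rho$ is lower semicontinuous.

\begin{theorem}\label{thm:directional}
Let $p=(x,y,z)$ be a regular solution of a polynomial problem, with $x\notin\Sigma$. Then $\kappa(p;v)\le4\sqrt2\,\delta/\rho(x,v)$ for all $v\in\CC^m$. The factor $4\sqrt2$ can be replaced by $4$ if $F$, $p$, and $v$ are real, or if $y$ has no degrees of freedom at $p$.
\end{theorem}

\begin{proof}
Let $\cW$ be the reduced family of the component that contains $p$, and let $M(x,u,v)$ be the largest modulus of a root of its characteristic polynomial. By Proposition \ref{prop:charpoly}, $M$ is defined and continuous for $x\notin\Sigma$ and all $u$ and $v$. Since $\xi$ is linear in $u$, we have $M(x,cu,v)=|c|M(x,u,v)$ for $c\in\CC$.

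We first claim that
\begin{equation}\label{eq:realu}
M(x,u,v)\le\frac{4\sum_i|u_i|\delta_i}{\rho(x,v)}\le\frac{4\delta\norm u}{\rho(x,v)}\quad\text{for all real }u.
\end{equation}
Suppose that $(x,v,u)$ is general and $u$ is real. On the critical curve, $\xi\cdot v$ is a root of $\Pi(\,\cdot\,;x+tv,u,v)$, so it has no poles where $|t|<\rho(x,v)$. Its values over $t=0$ are all the roots of $\Pi(\,\cdot\,;x,u,v)$. By \eqref{eq:oncurve}, we obtain \eqref{eq:realu} from Lemma \ref{lem:koebe}, applied to each connected component of the curve. General triples with real $u$ are dense among all triples with real $u$. Hence, \eqref{eq:realu} follows from the continuity of $M$ and the semicontinuity of $\rho$.

Now let $u\ne0$ be complex. After multiplying it by a scalar of modulus one, we may assume that $u\cdot u$ is real and nonnegative. Then $u=a+ib$ with orthogonal real vectors $a\ne0$ and $b$. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic \cite[\S6.4]{Ran95}. Applying this to the companion matrix of $\Pi$, we find that
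$$
\zeta\mapsto\log M(x,a+\zeta b,v)-\log\bigl|\norm a-i\zeta\norm b\bigr|
$$
is subharmonic (or identically $-\infty$) on a neighbourhood of the closed upper half-plane. It is bounded above on this half-plane by the homogeneity of $M$. For real $\zeta$, we have $\bigl|\norm a-i\zeta\norm b\bigr|=\norm{a+\zeta b}$, so that the function is at most $\log(4\delta/\rho(x,v))$ by \eqref{eq:realu}. By the Phragm\'en--Lindel\"of principle, the same holds at $\zeta=i$. That is,
\begin{equation}\label{eq:complexu}
M(x,u,v)\le\frac{4\delta\,(\norm a+\norm b)}{\rho(x,v)}\le\frac{4\sqrt2\,\delta\norm u}{\rho(x,v)}.
\end{equation}

By \eqref{eq:dual}, $\kappa(p;v)=|\xi\cdot v|$ for a conormal pair $(u,\xi)$ at $p$ with $\norm u\le1$. Lemma \ref{lem:reduction} and Proposition \ref{prop:charpoly}(1) give $|\xi\cdot v|\le M(x,u',v)$ with $\norm{u'}\le1$. Thus, the first assertion follows from \eqref{eq:complexu}.

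If $F$, $p$, and $v$ are real, the minimiser $w$ in \eqref{eq:dual} is real because it is unique. Then $u$ can be taken real, and we can use \eqref{eq:realu} instead. If $y$ has no degrees of freedom, then $\dim\cV=m$, so that $I$ is empty, and every $u$ belongs to a conormal pair. Taking $u=e_i$ in \eqref{eq:conormal} and \eqref{eq:realu} gives $|w_i|\le4\delta_i/\rho(x,v)$ for all $i$. Hence, $\norm w\le4\delta/\rho(x,v)$.
\end{proof}

For a unit vector $v$, we have $\rho(x,v)\ge\dist(x,\Sigma)$. Moreover, $\kappa_{x\mapsto y}(p)$ is the norm of the linear map that takes $v$ to the minimiser $w$. If $F$ and $p$ are real, this map is real and its norm is attained at a real vector. This proves Theorem \ref{thm:main}(2) and the inequalities in Theorem \ref{thm:main}(3). The same argument proves \eqref{eq:main} for any other norm on $\CC^m$, such as a weighted norm that measures relative errors in $x$.

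\section{The size of the constants}
\label{sec:constants}

This section completes the proof of Theorem \ref{thm:main} by bounding the constants from above and from below.

\subsection{Upper bounds}

We use two forms of B\'ezout's theorem. First, the zero set of any number of polynomials of degree at most $d$ in $N$ variables has at most $d^N$ irreducible components \cite{Hei83}. Second, suppose that a square system has two groups of $N_1$ and $N_2$ unknowns, and that its $j$th equation has degrees at most $a_j$ and $b_j$ in them. Then the number of isolated solutions is at most the coefficient of $\alpha^{N_1}\beta^{N_2}$ in $\prod_j(a_j\alpha+b_j\beta)$ \cite{MS87}.

\begin{proof}[Proof of Theorem \ref{thm:main}(4)]
Let $\cQ$ be a component of $\cP$, with $\cV$, $\mathfrak g$, and $I$ as in Lemma \ref{lem:reduction}. We begin by finding equations for the reduced family. Let $p\in\cQ$ be general, and choose $J$ such that $\ker\partial_zF(p)$ projects bijectively onto $\CC^J$. The tangent space of $\cQ$ at $p$ maps onto that of $\cV$ with kernel $\ker\partial_zF(p)$, and the tangent space of $\cV$ contains $\{0\}\times\mathfrak g$. Hence, the coordinates $y_I$ and $z_J$ have independent differentials on $\cQ$ at $p$.

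We freeze these coordinates at their values at $p$, and keep the names $(y,z)$ for the remaining $N'\le N$ unknowns. Near $p$, the solutions of the new system form a manifold whose tangent space is the kernel of its Jacobian. This space projects isomorphically onto the subspace $\{\dot y_I=0\}$ of the tangent space of $\cV$. Consequently, the irreducible component $\cQ'$ of the new system through $p$ projects densely to a reduced family $\cW$, and $\dim\cQ'=\dim\cW$.

Let $E$ consist of $r:=m+N'-\dim\cQ'$ of the new equations with independent gradients at $p$. Then $\partial_{(y,z)}E$ has rank $r$ and $\partial_zE$ is injective at $p$, and therefore at a general point of $\cQ'$. Near such a point, $\{E=0\}$ coincides with $\cQ'$ and projects biholomorphically onto an open subset of $\cW^\circ$. There, $(x,y,u)$ lies in $\Lambda$ if and only if some $\lambda\in\CC^r$, necessarily unique, satisfies
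\begin{equation}\label{eq:lagrange}
E=0,\qquad y_i\,\lambda^T\partial_{y_i}E=u_i\ \text{ for all }i,\qquad\lambda^T\partial_zE=0.
\end{equation}
In that case, $\xi\cdot v=-\lambda^T(\partial_xE)v$.

Let $(x_0,v,u,c)$ be general. Substitute $x=x_0+tv$ in \eqref{eq:lagrange} and append the equation $\phi_i=c$. By the above, every point in the fibre of \eqref{eq:count} over $(x_0,v,u,c)$ lifts to an isolated solution of this square system in $(t,y,z)\in\CC^{N'+1}$ and $\lambda\in\CC^r$. The system \eqref{eq:lagrange} has $r$ equations of bidegree at most $(d,0)$ and $N'$ of bidegree at most $(d,1)$. The appended equation has bidegree $(1,0)$ if $i\ge1$ and at most $(d,1)$ if $i=0$. Therefore,
$$
\delta_i\le\binom{N'}{r}d^{N'}\le(2d)^N\quad(i\ge1),\qquad
\delta_0\le\binom{N'+1}{r}d^{N'+1}\le(2d)^{N+1}.
$$
This proves the bound on $\delta$.

Next, we show that the hypersurface $Z$ of $\cW$ has degree at most $\delta_0$. Let $f=0$ be an irreducible component of $Z$. Some coefficient of $\Pi$, viewed as a polynomial in $\tau$, is a fraction $A(x,u,v)/B(x)$ in lowest terms where $f$ divides $B$. The set $\{f=A=0\}$ has codimension at least two, so that the line $t\mapsto(x+tv,u,v)$ avoids it for general $(x,v,u)$. It follows that $\xi\cdot v$ has a pole on the critical curve over each of the $\deg Z$ values of $t$ with $x+tv\in Z$. Since its degree is at most $\delta_0$, we get $\deg Z\le\delta_0$.

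Finally, over a general input $x$, the components of $\cP$ give disjoint nonempty Zariski open subsets of $\{F(x,\cdot,\cdot)=0\}\subseteq\CC^N$. Thus, there are at most $d^N$ of them, and $\deg\Sigma\le d^N(2d)^{N+1}\le(2d)^{2N+1}$.
\end{proof}

\subsection{Lower bounds}
\label{sec:sharp}

The exponential growth in Theorem \ref{thm:main}(4) is necessary. The $N$ equations $z_1=x^d$, $z_2=z_1^d$, \dots, $y=z_{N-1}^d$ have $\Sigma=\{0\}$ and $\kappa_{x\mapsto y}=d^N/|x|$. The following statement proves the optimality claimed in Theorem \ref{thm:main}(3).

\begin{proposition}\label{prop:sharp}
For every integer $D\ge1$ and every $\epsilon>0$, there is a real polynomial problem with $m=n=1$, finitely many solutions for each input, and $\delta\le D$, which has a real regular solution with
$$
\kappa_{x\mapsto y}\cdot\dist(x,\Sigma)\ge(4-\epsilon)D.
$$
\end{proposition}

\begin{proof}
For an even integer $j\ge2$, put
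$$
X(s):=\frac{s-s^j}{1-s^{j+1}}\qquad\text{and}\qquad z(s):=\Bigl(\frac{1-s}{1+s}\Bigr)^2.
$$
Both functions are invariant under $s\mapsto1/s$, and $z(s)$ has degree two. Hence, $X(s)=R(z(s))$ for a real rational function $R=R_1/R_2$ in lowest terms. Consider the problem
$$
R_1(z)-xR_2(z)=0,\qquad y-z^D=0.
$$
Each value of $y$ occurs for at most $D$ inputs, so that $\delta\le D$. The condition number is $D/|zR'(z)|$. At $s=0$, i.e.\ at $(x,y,z)=(0,1,1)$, it equals $4D$.

An ill-posed input is of the form $R(z)$, where $z\in\{0,\infty\}$ or $R'(z)=0$. In the first case, it is $X(1)=(j-1)/(j+1)$ or $X(-1)=-1$. In the second case, it is $X(s)$ for some $s\ne\pm1$ with $|s|\le1$ and $X'(s)=0$. The numerator of $X'$ is
$$
P(s):=1-s^{2j}-js^{j-1}+js^{j+1}.
$$
From $P(s)=0$, we get $1\le(2j+1)|s|^{j-1}$. Moreover, the identity
$$
(j+1)(s-s^j)-(js-s^j)(1-s^{j+1})=sP(s)
$$
shows that $X(s)=(js-s^j)/(j+1)$, whose modulus is at least $|s|(j-1)/(j+1)$. Therefore,
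$$
\dist(0,\Sigma)\ge\frac{j-1}{j+1}\,(2j+1)^{-1/(j-1)},
$$
which tends to $1$ as $j\to\infty$.
\end{proof}

\begin{remark}
Three features of the setting are needed for Theorem \ref{thm:main}.
\begin{enumerate}
\item \emph{Complex inputs.} For $y=x^2+\epsilon^2$, the condition number at $x=\epsilon$ is $1/\epsilon$, while $\Sigma=\{\pm i\epsilon\}$ has no real points.
\item \emph{Componentwise errors.} For $y=(1,x/\epsilon)$, the absolute and the normwise relative condition number both have supremum $1/\epsilon$ on $\CC$. They can be arbitrarily large without any input being ill-posed in their sense.
\item \emph{A linear input space.} On the curve $x_1x_2=\epsilon^2$ with the metric of $\CC^2$, the relative condition number of $y=x_1$ is $1/\norm x$. It is bounded, with maximum $1/(\sqrt2\,\epsilon)$. If a curved input space has a polynomial parametrisation, the theorem does apply to the parameters.
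\end{enumerate}
\end{remark}

\begin{remark}
There is no pointwise converse to \eqref{eq:main}, since the condition number of $y=x^2+\epsilon^2$ vanishes at $x=0$. There is one for the following robust variant. Let $\kappa^\sharp(x)$ be the infimum of all $K>0$ such that $\kappa_{x\mapsto y}\le K$ at all regular solutions whose input is at a distance less than $1/K$ from $x$. For $x\notin\Sigma$,
$$
\frac{1}{\dist(x,\Sigma)}\le\kappa^\sharp(x)\le\frac{1+4\sqrt2\,\delta}{\dist(x,\Sigma)}.
$$
The first inequality follows from the definition of $\Sigma$, and the second from \eqref{eq:main} and the triangle inequality.
\end{remark}

\section{Applications to error analysis}
\label{sec:applications}

We give three consequences of the main theorem, each of which holds for an arbitrary polynomial problem.

\subsection{Locating the sensitive variables}

Solving for some of the variables is never more ill-conditioned than solving for all of them \cite[Proposition 4]{Dew25}. Conversely, ill-conditioning can always be traced to $k+1$ variables and an input that is ill-posed for those variables alone. The selection of the variables is the volume sampling argument known from linear regression \cite{DW18}. For an index set $S$, let $\delta_S$ and $\Sigma_S$ belong to the problem with output $y_S$ in which all other unknowns are latent.

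\begin{proposition}\label{prop:variables}
Let $p=(x,y,z)$ be a regular solution at which $y$ has $k$ degrees of freedom and $\kappa_{x\mapsto y}(p)>0$. There is a set $S$ of $k+1$ indices such that $p$ is a regular solution of the problem with output $y_S$, and
$$
\kappa_{x\mapsto y_S}(p)\ge\frac{\kappa_{x\mapsto y}(p)}{\sqrt{n-k}},\qquad
\dist(x,\Sigma_S)\le\frac{4\sqrt{2(n-k)}\,\delta_S}{\kappa_{x\mapsto y}(p)}.
$$
\end{proposition}

\begin{proof}
Since the condition number is positive, $k<n$. Let the columns of $B\in\CC^{n\times k}$ be an orthonormal basis of $\cK$. Let $v$ be a unit vector that attains the condition number and let $w$ be the minimiser in \eqref{eq:dual}. For $|S|=k+1$, put $\omega_S:=\det(B_S^*B_S)$, where $B_S$ consists of the rows indexed by $S$. The Cauchy--Binet formula, applied to $B$ and to $[B\ \,w]$, gives $\sum_S\omega_S=n-k$ and
$$
\norm w^2=\sum_S\bigl|\det[B_S\ \,w_S]\bigr|^2=\sum_S\omega_S\dist(w_S,\operatorname{span}B_S)^2.
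$$
Hence, some $S$ has $\omega_S>0$ and $\dist(w_S,\operatorname{span}B_S)\ge\norm w/\sqrt{n-k}$. The projection of the solution set to the $(x,y_S)$-coordinates then has the maximal rank $m+k$ at $p$, and thus near $p$. So $p$ is regular for $y_S$, and the above distance is the condition number of $y_S$ in the direction $v$. The second inequality now follows from \eqref{eq:main}.
\end{proof}

Fewer variables do not suffice: for $y_1\cdots y_{k+1}=x$, any $k$ of the variables have condition number zero.

\subsection{Perturbations of finite size}

The error bounds in \cite{DV24,Dew25} are asymptotic. The next bound has no remainder term and is valid all the way up to the nearest ill-posed input, even if the solution sets become singular on the way. The minimisation argument in its proof is of the kind used for Mordukhovich's criterion \cite{Mor93}.

\begin{proposition}\label{prop:finite}
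Let $(x_0,y_0,z_0)$ be a regular solution, and suppose that $\norm{x-x_0}<\dist(x_0,\Sigma)$. Then there is a possibly complex $y\in\cY$ such that $(x,y)$ is a limit of projections of regular solutions and
$$
d_\cY(y_0,y)\le-4\sqrt2\,\delta\,\log\Bigl(1-\frac{\norm{x-x_0}}{\dist(x_0,\Sigma)}\Bigr).
$$
In particular, $F(x,y)=0$ if there are no latent variables.
\end{proposition}

\begin{proof}
Let $\cV$ be the closure of the projection of the component of $\cP$ through the given solution. Outside a proper closed subvariety $\mathcal S\subset\cV$, the variety $\cV$ is smooth and its tangent spaces are projections of $\ker DF$ at regular solutions.

We first prove a local statement. Let $(x_1,y_1)\in\cV$. Suppose that $\kappa_{x\mapsto y}\le K$ over an open set $U\subseteq\CC^m$ that contains the closed ball with centre $x_2$ and radius $\norm{x_2-x_1}$. We claim that some $(x_2,y_2)\in\cV$ satisfies $d_\cY(y_1,y_2)\le K\norm{x_2-x_1}$.

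For $\eta>0$, consider the function
$$
\psi(x,w):=(K+\eta)\norm{x-x_2}+\sqrt{\norm w^2+\eta^2}
$$
on the closed set $\{(x,w)\mid(x,y_1e^w)\in\cV\}$. By comparison with $(x_1,0)$, its minimisers lie over the closed ball. For small $\ell\in\CC^{m+n}$, the function $\psi-\operatorname{Re}\langle\ell,\cdot\rangle$ has a minimiser $q_\ell$ on the same set. As $\ell\to0$, these points stay bounded and accumulate only at minimisers of $\psi$, so they eventually lie over $U$.

Suppose that $q_\ell$ does not lie over $x_2$. If it corresponded to a point outside $\mathcal S$, we could move $x$ towards $x_2$ at unit speed while moving $w$ at speed at most $K$. This decreases $\psi$ at a rate of at least $\eta$, which is impossible for small $\ell$. Thus, $q_\ell$ corresponds to a point of $\mathcal S$. The tangent cone of $\cV$ at this point is a complex cone of dimension $\dim\cV$ \cite[\S8]{Chi89}, and $\nabla\psi(q_\ell)-\ell$ is orthogonal to it by minimality. The pairs consisting of a point of $\mathcal S$ and a vector orthogonal to the tangent cone form a semialgebraic set of real dimension at most
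$$
2\dim\mathcal S+2(m+n-\dim\cV)<2(m+n).
$$
The vector $\ell$ is a smooth function of such a pair and a branch of the logarithm, so it lies in a set of measure zero. If we let $\ell\to0$ outside this set, we find a minimiser $(x_2,w)$ of $\psi$. It satisfies $\norm w\le(K+\eta)\norm{x_2-x_1}+\eta$. Letting $\eta\to0$ proves the claim.

Now divide the segment from $x_0$ to $x$ into short steps and apply the claim to each, with $K$ taken from \eqref{eq:main}. As the steps shrink, the sum of the bounds tends to
$$
\int_0^{\norm{x-x_0}}\frac{4\sqrt2\,\delta}{\dist(x_0,\Sigma)-s}\,ds.
$$
Since $\cV$ is closed and closed balls in $\cY$ are compact, the result follows.
\end{proof}

\subsection{Smoothed analysis}

The tail bounds of \cite{Dem88,BCL08} take a condition number theorem as a hypothesis. For polynomial problems with componentwise relative errors, no such hypothesis is needed. Let $\overline\kappa(x)$ be the supremum of $\kappa_{x\mapsto y}$ over all complex regular solutions with input $x$, or $0$ if there are none. This is a semialgebraic function with values in $[0,\infty]$.

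\begin{corollary}\label{cor:smoothed}
Consider a polynomial problem of degree at most $d$ in $N$ unknowns. Let $x\in\RR^m$ be random, with independent coordinates whose densities are bounded by $\beta$. Then, for all $T>0$,
$$
\mathbb P\bigl[\overline\kappa(x)>T\bigr]\le\frac{A}{T},\qquad
A:=8\sqrt2\,m^{3/2}\beta\,\delta\deg\Sigma\le12\,m^{3/2}\sqrt n\,\beta\,(2d)^{3N+1}.
$$
Consequently, $\mathbb E\log\max(1,\overline\kappa(x))\le1+\log\max(1,A)$.
\end{corollary}

\begin{proof}
We have $\kappa_{x\mapsto y}(p)^2\le\sum_j\kappa(p;e_j)^2$. By Theorem \ref{thm:directional}, the event $\overline\kappa(x)>T$ therefore implies that $\rho(x,e_j)\le\epsilon:=4\sqrt{2m}\,\delta/T$ for some $j$. Condition on all coordinates except $x_j$. Almost surely, the line $x+\CC e_j$ meets $\Sigma$ in at most $\deg\Sigma$ points. The probability that $x$ lies within $\epsilon$ of one of them is at most $2\epsilon\beta\deg\Sigma$. Summing over $j$ gives the tail bound, and integrating it gives the bound on the expectation.
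\end{proof}

In particular, if an arbitrary real input is perturbed by Gaussian noise of standard deviation $\sigma\le1$, the expected logarithm of the condition number of the \emph{worst} regular solution is at most $O(N\log(2d)+\log(m/\sigma))$. This holds for all coefficients and any number of equations. For example, it applies to any factor in the decomposition of a tensor into $R$ rank-one terms when $R$ is at least the generic rank, although the decompositions of each tensor then form a continuum.

\section{Conclusion}
\label{sec:conclusion}

For polynomial problems with a linear input space and componentwise relative output errors, ill-conditioning has a geometric cause. Every set of variables has its own hypersurface of ill-posed complex inputs, and its condition number at any regular solution is bounded by an algebraic degree divided by the distance to that hypersurface. Neither latent variables nor the presence of infinitely many solutions change this. The same distance controls perturbations of finite size and the probability of ill-conditioning.

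The optimal factor in the inequality is $4$ for real solutions of real systems and for locally unique outputs. For complex solutions with degrees of freedom, we have only shown that it lies between $4$ and $4\sqrt2$.

\end{document}
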